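# A Short Proof of Strong Duality for Per-Relay Power Minimization in Multi-channel Relay Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider single-antenna amplify-and-forward relays that serve several source-destination pairs on orthogonal subchannels, with known channels and positive noise powers. The goal is to minimize the largest relay power subject to signal-to-noise ratio (SNR) targets. Ramezani-Kebrya, Dong, Liang, Boudreau, and Casselman showed that this non-convex problem has zero duality gap. They also showed that, when it is feasible, each pair with a positive optimal SNR multiplier has an optimal beam vector in semi-closed form. We give a short, self-contained proof of both results. At a minimizer, each block of the Lagrangian annihilates the corresponding beam vector and is nonnegative on a hyperplane that does not contain that vector. The block is therefore positive semi-definite, and the first-order multipliers solve the dual problem. No convex reformulation, duality theorem, or virtual uplink is needed, and singular matrices require no separate treatment. We also show that the published iteration for pairs with zero multipliers can be suboptimal, and we give a correct one.**

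***Index Terms*—Lagrange duality, per-relay power, power minimization, relay beamforming.**

## I. Introduction

In cooperative relay beamforming, distributed relays weight their received signals so that these add coherently at a destination. Giving each source-destination (S-D) pair its own subchannel removes interference. The pairs nevertheless remain coupled, because every relay must divide its power among them.

Ramezani-Kebrya *et al.* [1] studied the minimization of the largest relay power in such a system. Their main result has two parts. The problem has zero Lagrange duality gap [1, Proposition 2], and the optimal dual variables determine the beam vector of every pair whose SNR multiplier is positive [1, Proposition 3]. Their proof of the first part passes to a second-order cone program (SOCP), invokes duality for that program, and converts its multipliers back. Their proof of the second uses a pseudo-inverse criterion, a problem with reversed inequalities, and an auxiliary receive beamforming problem.

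In this paper, we obtain both parts from the first-order condition of the original problem.

### A. Contributions

- We prove strong duality in three elementary steps (Appendix B). The only tools are existence of a minimizer, the nearest point of a polytope, and the splitting of a vector along a hyperplane.
- For a feasible problem, we read the semi-closed form off the resulting null-vector equation (Appendix C). This holds for every optimal dual solution and every pair with a positive multiplier. Channel coefficients and relay multipliers may vanish.
- We give an example in which the iteration of [1] for pairs with zero multipliers is not optimal. Our replacement solves any feasible instance with at most one semi-definite program (SDP) per pair, assuming the SDPs are solved exactly.

The max-min SNR problem and the simulations of [1] are not revisited.

### B. Related Work

The SOCP argument comes from Wiesel, Eldar, and Shamai [2], and from Yu and Lan [3] for per-antenna constraints. Related relay problems are treated in [4], [5]. The streamlined account of Björnson, Bengtsson, and Ottersten [6] obtains the beam direction directly from stationarity, as we do. It still derives strong duality from the SOCP, Slater's condition, and the change of multipliers in [2]. The pseudo-inverse criterion [3, Lemma 1] used in [1] needs an additional range hypothesis [7]. We do not use that criterion.

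A second route is semi-definite relaxation. After a change of phases, the quadratic constraints have nonpositive off-diagonal coefficients, so the exactness results of [8], [9] are relevant. A recent treatment of separable problems is [10]. This route needs a lifting, a rank-one recovery argument, and a duality theorem for the lifted problem.

The closest precedent for our argument is due to Shi, Razaviyayn, Hong, and Luo [11, Lemmas 2 and 3]. For sum-power downlink beamforming, they observe that the Karush-Kuhn-Tucker equations force a positive definite matrix minus a rank-one term to be positive semi-definite. Their proof factors out the square root of the definite matrix. They use the observation to analyze algorithms, and they quote strong duality from earlier work. With per-relay powers that matrix can be singular, and we use a one-line hyperplane argument instead.

Our multipliers are those of John [12], obtained by the usual nearest-point proof of Gordan's alternative [13], which we include in full. These ingredients are thus not new. Our contribution is to show that they suffice for the main result of [1], so that the passage through a convex problem can be omitted.

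### C. Organization and Notations

Section II states the model and the problem. Section III gives the duality result, the beam vectors, and the algorithm. Section IV concludes, and the appendices hold the remaining proofs.

*Notation:* The superscripts $T$, $H$, $*$, and $\dagger$ denote transpose, conjugate transpose, conjugate, and pseudo-inverse. The entrywise product is $\odot$. The symbols $\succeq$ and $\succ$ refer to the semi-definite order for matrices and the entrywise order for vectors. Propositions 1–3 are numbered to match their counterparts in [1].

## II. System Model and Problem Formulation

### A. System Model

There are $M$ S-D pairs and $N$ single-antenna relays. Pair $m$ has known first-hop and second-hop channels $\mathbf h_m,\mathbf g_m\in\mathbb C^N$, and its relay weights form the beam vector $\mathbf w_m\in\mathbb C^N$. The source power $P_0$, the relay noise power $\sigma_r^2$, the destination noise power $\sigma_d^2$, and the SNR targets $\gamma_m$ are positive. Define

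$$\mathbf f_m=(\mathbf g_m\odot\mathbf h_m)^*,\qquad \mathbf R_m=\operatorname{diag}\big(P_0|h_{m,i}|^2+\sigma_r^2\big)_{i=1}^N,\qquad \mathbf G_m=\operatorname{diag}\big(\sigma_r^2|g_{m,i}|^2\big)_{i=1}^N.$$

We absorb into $\mathbf f_m$ the conjugation that appears in $\mathbf F_m$ in [1]. With $\mathbf w=(\mathbf w_1,\dots,\mathbf w_M)$, the power of relay $i$ and the SNR of pair $m$ are

$$P_{r,i}(\mathbf w)=\sum_{m=1}^M[\mathbf R_m]_{ii}|w_{m,i}|^2,\qquad \mathrm{SNR}_m=\frac{P_0|\mathbf f_m^H\mathbf w_m|^2}{\mathbf w_m^H\mathbf G_m\mathbf w_m+\sigma_d^2}.\tag{1}$$

### B. Problem Formulation

Put

$$c_m=\frac{P_0}{\gamma_m},\qquad q_m(\mathbf v)=c_m|\mathbf f_m^H\mathbf v|^2-\mathbf v^H\mathbf G_m\mathbf v,\qquad P_{\max}(\mathbf w)=\max_iP_{r,i}(\mathbf w).$$

Then $\mathrm{SNR}_m\ge\gamma_m$ is equivalent to $q_m(\mathbf w_m)\ge\sigma_d^2$, and the problem is

$$\min_{\mathbf w}\ P_{\max}(\mathbf w)\quad\text{subject to}\quad q_m(\mathbf w_m)\ge\sigma_d^2,\quad m=1,\dots,M.\tag{2}$$

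Its optimal value is denoted by $P^o$. Propositions 2 and 3 and Lemma 1 below hold for arbitrary vectors $\mathbf f_m$ and arbitrary diagonal matrices $\mathbf R_m\succ0$ and $\mathbf G_m\succeq0$. We use this freedom in Algorithm 1.

## III. Minimizing the Largest Relay Power

### A. The Dual Approach

For $\boldsymbol\lambda\in\mathbb R^N$ and $\boldsymbol\alpha\in\mathbb R^M$, let

$$\mathbf K_m=\mathbf R_m\operatorname{diag}(\boldsymbol\lambda)+\alpha_m\mathbf G_m,\qquad \mathbf Q_m=\mathbf K_m-\alpha_mc_m\mathbf f_m\mathbf f_m^H.\tag{3}$$

These matrices are linear in $(\boldsymbol\lambda,\boldsymbol\alpha)$, and they satisfy

$$\sum_i\lambda_iP_{r,i}(\mathbf w)-\sum_m\alpha_mq_m(\mathbf w_m)=\sum_m\mathbf w_m^H\mathbf Q_m\mathbf w_m.\tag{4}$$

Write (2) as the minimization of $t\ge0$ subject to $P_{r,i}(\mathbf w)\le t$ and the SNR constraints. By (4), its Lagrangian is

$$\sigma_d^2\sum_m\alpha_m+t\Big(1-\sum_i\lambda_i\Big)+\sum_m\mathbf w_m^H\mathbf Q_m\mathbf w_m.$$

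The infimum over $t\ge0$ and $\mathbf w$ equals the first term if $\sum_i\lambda_i\le1$ and every $\mathbf Q_m\succeq0$. Otherwise it is $-\infty$. The Lagrange dual is therefore the SDP

$$\max_{\boldsymbol\lambda\succeq0,\ \boldsymbol\alpha\succeq0}\ \sigma_d^2\sum_m\alpha_m\quad\text{subject to}\quad\sum_i\lambda_i\le1,\quad\mathbf Q_m\succeq0,\quad m=1,\dots,M,\tag{5}$$

which is problem (17) of [1]. Rearranging (4) gives

$$\begin{aligned}P_{\max}(\mathbf w)-\sigma_d^2\sum_m\alpha_m={}&P_{\max}(\mathbf w)\Big(1-\sum_i\lambda_i\Big)+\sum_i\lambda_i\big(P_{\max}(\mathbf w)-P_{r,i}(\mathbf w)\big)\\&+\sum_m\alpha_m\big(q_m(\mathbf w_m)-\sigma_d^2\big)+\sum_m\mathbf w_m^H\mathbf Q_m\mathbf w_m.\end{aligned}\tag{6}$$

For feasible points of (2) and (5), every term on the right is nonnegative. This is weak duality.

We first settle feasibility, for which [1, Proposition 1] states the necessity of the following condition.

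*Proposition 1:* Problem (2) is feasible if and only if $c_m\mathbf f_m^H\mathbf G_m^\dagger\mathbf f_m>1$ for all $m$. If it is infeasible, then (5) is unbounded, so both values are $+\infty$.

*Proof:* See Appendix A.

The first part of the main result is as follows.

*Proposition 2:* If (2) is feasible, then (2) and (5) both attain their optimal values, and these values are equal and positive.

*Proof:* See Appendix B.

From now on, we assume that (2) is feasible. Let $\mathbf w^o$ be any optimal solution of (2), and let $(\boldsymbol\lambda^o,\boldsymbol\alpha^o)$ be any optimal solution of (5). The matrices (3) at this dual solution are written $\mathbf K_m^o$ and $\mathbf Q_m^o$.

*Lemma 1:* We have $\sum_i\lambda_i^o=1$ and $\mathbf Q_m^o\mathbf w_m^o=\mathbf 0$ for all $m$. If $\lambda_i^o>0$, then $P_{r,i}(\mathbf w^o)=P^o$. If $\alpha_m^o>0$, then $q_m(\mathbf w_m^o)=\sigma_d^2$. If $\boldsymbol\lambda^o\succ0$, then $\boldsymbol\alpha^o\succ0$.

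*Proof:* By Proposition 2, every term on the right of (6) vanishes. Since $P^o>0$ and $\mathbf Q_m^o\succeq0$, this gives all claims except the last. If $\boldsymbol\lambda^o\succ0$ and $\alpha_m^o=0$, then $\mathbf Q_m^o\succ0$. This forces $\mathbf w_m^o=\mathbf 0$, which is infeasible. ∎

### B. The Optimal Beam Vectors

The second part of the main result follows from the equation $\mathbf Q_m^o\mathbf w_m^o=\mathbf 0$.

*Proposition 3:* Let (2) be feasible and let $\alpha_m^o>0$. Then

$$\alpha_m^oc_m\,\mathbf f_m^H\mathbf K_m^{o\,\dagger}\mathbf f_m=1.\tag{7}$$

The bracket in

$$\hat{\mathbf w}_m=\zeta_m\mathbf K_m^{o\,\dagger}\mathbf f_m,\qquad \zeta_m=\sigma_d\Big[c_m|\mathbf f_m^H\mathbf K_m^{o\,\dagger}\mathbf f_m|^2-\mathbf f_m^H\mathbf K_m^{o\,\dagger}\mathbf G_m\mathbf K_m^{o\,\dagger}\mathbf f_m\Big]^{-1/2}\tag{8}$$

is positive, and $\mathbf w_m^o=e^{j\theta_m}\hat{\mathbf w}_m+\mathbf z_m$ for some real $\theta_m$ and some $\mathbf z_m$ with $\mathbf K_m^o\mathbf z_m=\mathbf 0$. Replacing $\mathbf w_m^o$ by $\hat{\mathbf w}_m$ for all such $m$ gives an optimal solution of (2).

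*Proof:* See Appendix C.

In particular, if $\alpha_m^o>0$ and no entry of $\mathbf g_m$ vanishes, then $\mathbf K_m^o\succ0$ and the optimal beam vector of pair $m$ is unique up to phase.

*Corollary 1:* If (2) is feasible, then

$$P^o=\sigma_d^2\sum_{m:\,\alpha_m^o>0}\frac{\gamma_m}{P_0\,\mathbf f_m^H\mathbf K_m^{o\,\dagger}\mathbf f_m}.$$

*Proof:* Solve (7) for $\alpha_m^o$ and apply Proposition 2. ∎

We now go through the three cases distinguished in [1].

*1) Case 1:* $\boldsymbol\lambda^o=\mathbf 0$. By Lemma 1, this cannot occur for a feasible problem. By Proposition 1, an infeasible problem has an unbounded dual.

*2) Case 2:* $\boldsymbol\lambda^o$ has both zero and positive entries. Formula (8) gives the beam vectors of the pairs with $\alpha_m^o>0$. Any remaining pairs must fit into the power left at the relays. The residual problem (25) of [1] removes the relays with $\lambda_i^o>0$, but it ignores the power already assigned at the other relays. Appendix D shows that its solution can exceed $P^o$. Algorithm 1 below keeps track of that power.

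*3) Case 3:* $\boldsymbol\lambda^o\succ0$. By Lemma 1, every $\alpha_m^o$ is positive. Hence (8) gives the whole solution, and the sum in Corollary 1 runs over all pairs.

> **Algorithm 1** Solving a feasible instance of (2)
>
> 1. Solve (5). Set $p_i=P^o$ for all $i$, and set $\mathcal M=\{1,\dots,M\}$.
> 2. For each $m\in\mathcal M$ whose multiplier is positive in the SDP just solved, fix $\mathbf w_m$ by (8), using the data of that SDP and zero weights on omitted relays. Subtract $[\mathbf R_m]_{ii}|w_{m,i}|^2$, with the original $\mathbf R_m$, from each $p_i$. Remove $m$ from $\mathcal M$.
> 3. If $\mathcal M$ is empty, stop. Otherwise, solve (5) for the pairs in $\mathcal M$ and the relays with $p_i>0$, using $[\mathbf R_m]_{ii}/p_i$ in place of $[\mathbf R_m]_{ii}$. Return to step 2.

*Proposition 4:* If (2) is feasible and the SDPs are solved exactly, then Algorithm 1 returns an optimal solution after at most $M$ SDPs.

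*Proof:* We maintain the property that the pairs in $\mathcal M$ can meet their targets using power at most $p_i$ at each relay $i$. It holds after step 1. Given this property, the instance in step 3 is feasible with value at most 1. Thus, in every round, each optimal solution of the current instance respects the budgets $p_i$.

By Proposition 3, one such solution contains all the vectors fixed in step 2. Its other vectors show that the property still holds after that step. The dual value is positive, so each round fixes at least one pair. At termination all targets are met and all $p_i\ge0$, so $P_{\max}(\mathbf w)\le P^o$. ∎

## IV. Conclusions

We have proved strong duality and the semi-closed form of [1] directly from first-order optimality. The non-convex part of each SNR constraint has rank one, and feasibility keeps the beam vector outside the hyperplane on which that part vanishes. Together with stationarity, these two facts give dual feasibility. Accounting for the power already assigned then completes the solution for pairs with zero multipliers.

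## Appendix A: Proof of Proposition 1

Let $\rho_m=\mathbf f_m^H\mathbf G_m^\dagger\mathbf f_m$. If $c_m\rho_m>1$, then $q_m(\mathbf G_m^\dagger\mathbf f_m)=\rho_m(c_m\rho_m-1)>0$. A large multiple of $\mathbf G_m^\dagger\mathbf f_m$ therefore meets the target of pair $m$.

Suppose instead that $c_m\rho_m\le1$ for some $m$. Since $f_{m,i}=0$ whenever $[\mathbf G_m]_{ii}=0$, the Cauchy-Schwarz inequality gives $|\mathbf f_m^H\mathbf v|^2\le\rho_m\mathbf v^H\mathbf G_m\mathbf v$. Hence $q_m\le0$ everywhere, and (2) is infeasible. Take $\lambda_i=1/N$ for all $i$, any $\alpha_m>0$, and zero for the other SNR multipliers. This point is feasible for (5), and its value grows without bound with $\alpha_m$. ∎

## Appendix B: Proof of Proposition 2

The feasible set is closed, and $P_{\max}$ is continuous with bounded sublevel sets. A minimizer $\mathbf w^o$ therefore exists. The SNR constraints imply $\mathbf f_m^H\mathbf w_m^o\ne0$ for all $m$. In particular, $P^o>0$.

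*Step 1: Multipliers.* Give $\mathbb C^{MN}$ the real inner product $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^H\mathbf v)$. The $N+M$ functions

$$P_{r,i}(\mathbf w)-P^o,\qquad \sigma_d^2-q_m(\mathbf w_m)$$

are nonpositive at $\mathbf w^o$. Call those that vanish there *active*. At least one is active. By optimality, no point makes all $N+M$ functions negative.

Let $\mathbf d$ be the point of least norm in the convex hull of the gradients of the active functions at $\mathbf w^o$. For each such gradient $\mathbf a$, the norm of $\mathbf d+s(\mathbf a-\mathbf d)$ over $s\in[0,1]$ is least at $s=0$. Hence $\langle\mathbf a,\mathbf d\rangle\ge\|\mathbf d\|^2$. If $\mathbf d\ne\mathbf 0$, then all the functions are negative at $\mathbf w^o-\varepsilon\mathbf d$ for small $\varepsilon>0$, the active ones by this inequality and the others by continuity. Thus $\mathbf d=\mathbf 0$.

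The coefficients of this convex combination give $\boldsymbol\lambda\succeq0$ and $\boldsymbol\alpha\succeq0$, not both zero and supported on the active functions. For these coefficients, the function in (4) has zero gradient at $\mathbf w^o$. That is,

$$\mathbf Q_m\mathbf w_m^o=\mathbf 0,\qquad m=1,\dots,M.\tag{B.1}$$

*Step 2: Value.* Evaluating (4) at $\mathbf w^o$ and using (B.1) gives

$$P^o\sum_i\lambda_i=\sigma_d^2\sum_m\alpha_m.$$

The two sums are not both zero, so both are positive. Scale $(\boldsymbol\lambda,\boldsymbol\alpha)$ so that $\sum_i\lambda_i=1$. Then (B.1) still holds, and $\sigma_d^2\sum_m\alpha_m=P^o$.

*Step 3: Dual feasibility.* Since $\mathbf f_m^H\mathbf w_m^o\ne0$, every $\mathbf v\in\mathbb C^N$ can be written as $\mathbf v=\tau\mathbf w_m^o+\mathbf z$ with $\tau\in\mathbb C$ and $\mathbf f_m^H\mathbf z=0$. By (B.1) and (3),

$$\mathbf v^H\mathbf Q_m\mathbf v=\mathbf z^H\mathbf Q_m\mathbf z=\mathbf z^H\mathbf K_m\mathbf z\ge0.$$

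Thus $(\boldsymbol\lambda,\boldsymbol\alpha)$ is feasible for (5) and has value $P^o$. By (6), it is optimal. ∎

## Appendix C: Proof of Proposition 3

We omit the subscript $m$ and the superscript $o$. By Lemma 1,

$$\mathbf K\mathbf w=\beta\mathbf f,\qquad \beta=\alpha c\,\mathbf f^H\mathbf w\ne0,\qquad q(\mathbf w)=\sigma_d^2.$$

Put $\mathbf u=\mathbf K^\dagger\mathbf K\mathbf w=\beta\mathbf K^\dagger\mathbf f$ and $\mathbf z=\mathbf w-\mathbf u$, so that $\mathbf K\mathbf z=\mathbf 0$. Then $\mathbf f^H\mathbf z=0$, because $\mathbf f$ lies in the range of $\mathbf K$. Also $\mathbf G\mathbf z=\mathbf 0$, because $0\preceq\alpha\mathbf G\preceq\mathbf K$ and $\alpha>0$. Consequently,

$$\beta=\alpha c\,\mathbf f^H\mathbf u=\beta\,\alpha c\,\mathbf f^H\mathbf K^\dagger\mathbf f,\qquad \sigma_d^2=q(\mathbf u)=|\beta|^2q(\mathbf K^\dagger\mathbf f).$$

The first equation gives (7). The second shows that the bracket in (8), which equals $q(\mathbf K^\dagger\mathbf f)$, is positive and that $|\beta|=\zeta$. Hence $\mathbf u=e^{j\theta}\hat{\mathbf w}$ for some real $\theta$.

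Since $\mathbf K$ is diagonal, $\mathbf u$ is obtained from $\mathbf w$ by setting some entries to zero. Replacing $\mathbf w$ by $\hat{\mathbf w}$ therefore preserves the SNR, raises no relay power, and leaves the other pairs unaffected. ∎

## Appendix D: An Example for Case 2

This example is not used in any proof above. Take $M=2$, $N=3$, $P_0=\sigma_r^2=\sigma_d^2=1$, and

$$\mathbf h_1=\mathbf h_2=(1,1,1)^T,\quad \mathbf g_1=(1,2,0)^T,\quad \mathbf g_2=(0,1,1)^T,\quad \gamma_1=\tfrac32,\quad\gamma_2=\tfrac13.$$

The vectors $\mathbf w_1=(1,1,0)^T$ and $\mathbf w_2=(0,0,\tfrac34)^T$ give SNRs $\tfrac32$ and $\tfrac9{25}$, with relay powers $(2,2,\tfrac98)$. The point $\boldsymbol\lambda=(1,0,0)^T$, $\boldsymbol\alpha=(2,0)^T$ gives

$$\mathbf Q_1=\tfrac83(1,-1,0)^T(1,-1,0)\succeq0,\qquad \mathbf Q_2=\operatorname{diag}(2,0,0)\succeq0.$$

It has dual value 2, so $P^o=2$ by (6).

This dual solution is unique. The target of pair 2 is exceeded, so Lemma 1 gives $\alpha_2^o=0$ and hence $\alpha_1^o=2$. The first entry of $\mathbf Q_1^o\mathbf w_1=\mathbf 0$ then gives $\lambda_1^o=1$. Formula (8) returns $\hat{\mathbf w}_1=(1,1,0)^T$, which uses power 2 at relay 2.

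Problem (25) of [1] now excludes relay 1 and minimizes the larger of the powers spent on pair 2 at relays 2 and 3. We have

$$q_2(\mathbf v)=3|v_2+v_3|^2-|v_2|^2-|v_3|^2\le10\max\big(|v_2|^2,|v_3|^2\big),$$

with equality only if $v_2=v_3$. The solution is therefore $(0,1,1)^T/\sqrt{10}$, up to phase. The total power of relay 2 becomes $\tfrac{11}5>P^o$.

Algorithm 1 instead obtains the remaining budgets $(p_1,p_2,p_3)=(0,0,2)$. It returns $\mathbf w_2=(0,0,1/\sqrt2)^T$, and the resulting relay powers $(2,2,1)$ are optimal.
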